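# Prior Adaptation over Individual Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lomnitz and Feder showed that feedback and common randomness allow communication at rate $I(Q,\hat W)$ over a channel with no model. Here $Q$ is an input prior fixed in advance and $\hat W$ is the empirical channel between the input and output sequences. We ask how close to the capacity $C(\hat W)$ one can get by adapting the input. We assume finite alphabets, causal channels and a block length tending to infinity, and require each of the $k$ input letters to be sent at least once. For a class of rate functions that includes all positive multiples of capacity, adaptation gains nothing: such a function is attainable for all output alphabets if and only if one fixed prior attains it. Adaptation does reduce the additive gap to $C(\hat W)$. Over channels that pass or erase each input, the optimal gap is $(e^{-2}+o(1))\ln k$ as $k\to\infty$, against $(1-o(1))\ln k$ for a fixed prior. Over general channels a gap of $(e^{-1}+o(1))\ln k$ suffices.

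## I. Introduction

Shayevitz and Feder [5] and Eswaran et al. [6] used feedback to match the rate of transmission to an individual noise or state sequence. Lomnitz and Feder [1], [2] removed the channel model altogether and attained the empirical mutual information of the input and output sequences. Their input is i.i.d. with a fixed prior $Q$, so their rate is asymptotically $I(Q,\hat W)$. Adjusting the prior to the channel and finding outer bounds are two of the open problems listed in [1].

The natural improvement would replace $I(Q,\hat W)$ by $C(\hat W)=\max_Q I(Q,\hat W)$. This paper shows that the improvement is impossible and measures how much of it can be had.

To see the difficulty, let the channel output one constant symbol during the first half of the block and another during the second half. Nothing can be conveyed. Yet if the encoder changed its prior at the midpoint, the rows of $\hat W$ differ and $C(\hat W)>0$. This is Simpson's paradox. An encoder that adapts changes its own target, and the channel can take advantage of this.

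## II. Overview of the main results

The first result concerns rate functions $G(\hat W)$ that behave like a measure of information. They are continuous, positive on useful channels, obey data processing, and shrink at most proportionally under erasures. Such a function can be guaranteed for all output alphabets only if $G\le I(Q,\cdot)$ for a single $Q$. Within this class, then, the scheme of [1] cannot be improved. In particular, no system guarantees a larger fraction of $C(\hat W)$ than that scheme does with the uniform prior.

That converse uses weak channels, so it leaves open whether $C(\hat W)$ is attainable up to a few bits. The second result shows that it is not, even if the channel only erases. An encoder that uses few letters loses rate. An encoder that uses many letters allows the channel to give a large set of them a good record late in the block, when little time remains to benefit from it. The best balance loses $e^{-2}\ln k$ to first order, and we give both the channel that forces this loss and a scheme that meets it. The third result is a scheme for general channels that loses $e^{-1}\ln k$ to first order.

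The closest earlier work is [4], where the prior is adapted to attain the capacity of the *time-averaged* channel of an unknown sequence of memoryless channels. That target refers to the channel law, including its response to letters that were not sent. It agrees asymptotically with $C(\hat W)$ under a fixed prior of full support, but not under adaptation. The outer bounds of [3] assume a given input distribution, and [3] argues informally that the individual channel model offers no means of modifying the input. Our first result proves a version of this statement, and our two schemes show where it stops being true. The loss of a fixed prior over memoryless channels is studied in [7], [8], and input adaptation for a memoryless channel in [9].

## III. Definition of a system with an unconstrained input

The alphabets $\mathcal X,\mathcal Y$ are finite, $k=|\mathcal X|\ge2$ and $L=\ln k$. Rates are in nats.

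The message $\mathbf w$ is an infinite sequence of fair bits, independent of the common randomness $S$. Feedback is perfect, so $x_i$ is any function of $(\mathbf w,S,\mathbf y^{i-1})$. After $n$ uses the decoder computes from $(\mathbf y,S)$ a string of $nR/\ln2$ bits. Decoding is *correct* if this string is a prefix of $\mathbf w$.

A *channel* is any causal law
$$\Pr(\mathbf y\|\mathbf x)=\prod_i\Pr(y_i\mid\mathbf x^i,\mathbf y^{i-1}).$$
Causality is needed for the interaction to be well defined once the input distribution depends on the feedback. The channel is *erasing* if $\mathcal Y=\mathcal X\cup\{?\}$ and always $y_i\in\{x_i,?\}$. When $y_i=x_i$ we say that the letter *passes*.

The empirical channel $\hat W(y|x)$ is the fraction of the uses of $x$ that produced $y$. A transmission *meets* a rate function $G$ if every letter was sent at least once, decoding is correct, and $R\ge G(\hat W)$. The first condition makes $\hat W$ well defined and costs $k$ channel uses.

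We call $G$ *attainable* over a class of channels if there are systems and $\delta_n\to0$ such that, on every channel in the class, $G-\delta_n$ is met with probability at least $1-\delta_n$. The default class is all causal channels. This is weaker than the guarantee conditioned on $(\mathbf x,\mathbf y)$ in [1], so the converses below also apply to guarantees of that kind.

For a stochastic matrix $W$ and $\beta\in[0,1]^{\mathcal X}$, let $[W]_\beta$ act on input $x$ as $W$ with probability $\beta_x$, and output a new symbol otherwise. A scalar $\beta$ stands for a constant vector. A function $G$, defined on all stochastic matrices with input alphabet $\mathcal X$ and a finite output alphabet, is *regular* if:

1. It is continuous for each output alphabet, and $G(W)>0$ unless all rows of $W$ are equal.
2. Random processing of the output does not increase it.
3. $G([W]_\alpha)\ge\alpha G(W)$ for every scalar $\alpha\in[0,1]$.

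Capacity is regular, as is $I(Q,\cdot)$ when $Q$ has full support. So are positive multiples and finite maxima of regular functions.

## IV. Statement of the main results

**Theorem 1.** *A regular function $G$ is attainable for every finite output alphabet if and only if there is a prior $Q$ with $G(W)\le I(Q,W)$ for all $W$.*

**Theorem 2.** *The infimum of the gaps $g$ for which $C-g$ is attainable over erasing channels is $(e^{-2}+o(1))L$ as $k\to\infty$. More precisely:*

*(a) Let $\xi>0$. For all large $k$, and then all large $n$, there is a deterministic erasing channel on which every system meets $C-(e^{-2}-\xi)L$ with probability at most $e^{-n}$.*

*(b) The gap $g=e^{-2}L+\ln L+O(1)$ is attainable over erasing channels.*

**Theorem 3.** *For every finite $\mathcal Y$, the function $C-g$ is attainable over all causal channels with $g=e^{-1}L+2\ln L+O(1)$.*

The $O(1)$ terms are bounded by absolute constants. For general channels with $|\mathcal Y|>k$, the optimal gap therefore lies between $(e^{-2}-o(1))L$ and $(e^{-1}+o(1))L$. We do not determine the constant in that case.

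## V. The proposed prior adaptive schemes

### A. Phases

The building block is the discrete case of [1, Theorem 1], proved in [2]. For each $Q$ it gives systems with the following properties:

- The input has law $Q^n$ for every message and every output sequence.
- The error probability given $(\mathbf x,\mathbf y)$ tends to zero uniformly.
- The rate is at least $\hat I(\mathbf x;\mathbf y)-o(1)$ for all $\mathbf y$ and all $\mathbf x$ outside a set of vanishing probability.

We add randomly placed pilots, as in [5], [6].

**Lemma 1.** *Fix $Q$. A phase of $m\to\infty$ uses can be operated so that the following holds with probability tending to one, uniformly over causal channels. The input type is $Q+o(1)$. At least $m(I(Q,V)-o(1))$ nats are decoded correctly, where $V$ is the empirical channel of the phase on the support of $Q$. Both ends hold the same estimate of $V$, with error $o(1)$.*

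*Proof.* Using $S$, make each position a pilot independently with probability $m^{-1/3}$, and draw the pilot letters i.i.d. from $Q$. Run the system of [1] on the other positions. Given the pilots it faces a causal channel, so its guarantee applies.

For each pilot pattern and each fixed output sequence, the input has law $Q^m$. Hence the pattern is independent of $(\mathbf x,\mathbf y)$. By Chebyshev's inequality the joint type on the pilots, which both ends know, is within $o(1)$ of the joint type of the phase. So is the joint type on the other positions. ∎

Both schemes concatenate such phases with fresh common randomness. The encoder knows how many bits were decoded and continues from that point. The number of phases is bounded independently of $n$, their priors and relative lengths come from finite sets, and the first prior is uniform. By continuity we may therefore identify each estimate with the empirical channel of its phase, and each input type with its prior. The resulting errors in $R$ and $C(\hat W)$ vanish as $n\to\infty$.

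### B. A division of time

For $0<\phi\le1$ and $\lambda\ge0$, put
$$f_\phi(\lambda)=\max_{0\le\psi\le\phi}\psi e^{-\psi\lambda},\qquad f=f_1 .$$
The expression $\psi e^{-\psi\lambda}$ increases up to $\psi=1/\lambda$. Thus $f(\lambda)=e^{-\lambda}$ for $\lambda\le1$ and $f(\lambda)=1/(e\lambda)$ for $\lambda\ge1$. Moreover,
$$-(\ln f_\phi)'=\min(\phi,1/\lambda),\qquad f_\phi(0)=\phi,\qquad \int_0^e f=1,\qquad f(e)=e^{-2}. \tag{1}$$
Given an integer $J$, define
$$h=e/J,\qquad \lambda_j=e-jh,\qquad \tau_j=\int_{\lambda_{j+1}}^{\lambda_j}f . \tag{2}$$
Then $\tau_0+\dots+\tau_{J-1}=1$, $\tau_j\le h$, and $f(\lambda_{j+1})\le e^hf(\lambda_j)$.

### C. The scheme for erasing channels

Let $\eta=1/k$ and $J=3k^3$, and measure time in units of $n/(1+\eta)$ uses. An opening phase of length $\eta$ uses the uniform prior. It is followed by phases $j=0,\dots,J-1$ of lengths $\tau_j$.

The *ratio* of a letter is the fraction of its uses so far that passed. Let $\rho_j(1)\ge\dots\ge\rho_j(k)$ be the sorted ratios before phase $j$, with $j=J$ denoting the end of the block. Phase $j$ uses the uniform prior on the $r_j$ letters of highest ratio, and we write $\theta_j=\rho_j(r_j)$.

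To choose $r_j$, define the budget
$$b_j(\theta)=e^{-2}L+\sum_{i<j}\tau_i\min(\theta_i,\dots,\theta_{j-1},\theta)\ln(2r_i). \tag{3}$$
Starting from $r_{-1}=k$, let $r_j$ be the largest $r\le r_{j-1}$ satisfying
$$f(\lambda_j)\ln r\le b_j(\rho_j(r)). \tag{4}$$
The value $r=1$ always qualifies, and $r_0=k$.

### D. The scheme for general channels

This scheme is a form of successive elimination, a method familiar from bandit problems [12]. Assume $L\ge4$, since smaller alphabets are covered by the $O(1)$ term. Let $\eta=1/L$ and $\gamma=L/e+1$, and measure time in units of $n$ uses.

Initially all letters are active, and every phase uses the uniform prior on the active letters. Phase $0$ has length $\eta$. Each later phase lasts until the total usage of each active letter has grown by the factor $1+\eta$, or until time expires.

Let $V_j$ and $P_j$ be the empirical channel and the output distribution of phase $j$. For active $x$, put
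$$d_j(x)=D(V_j(\cdot|x)\|P_j)\in[0,L].$$
Let $s(x)$ be the average of $d_j(x)$ over all uses of $x$ so far. Let $R_j$ be the information delivered through phase $j$ according to Lemma 1, divided by $n$.

After phase $j$, permanently remove every letter with
$$s(x)\le R_j+\gamma+1. \tag{5}$$
If no letter remains, send one fixed letter until the block ends. This counts as a final phase with $d_j=0$.

## VI. Proofs of the main results

### A. Three standard bounds

For every output distribution $P$ (see [11]),
$$C(W)\le\max_x D(W(\cdot|x)\|P). \tag{6}$$
Suppose $W$ only passes or erases, $U_A$ is uniform on $A\subseteq\mathcal X$, and $\pi$ is the average probability of passing over $A$. Then $H(X|Y)\le(1-\pi)\ln|A|$, so
$$I(U_A,W)\ge\pi\ln|A|. \tag{7}$$
The third bound is the information-spectrum converse [10], written for a variable rate.

**Lemma 2.** *For every system, causal channel, distribution $P$ on $\mathcal Y^n$ and $t>0$,*
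$$\Pr\Big\{\text{decoding is correct and } nR\ge\ln\frac{\Pr(\mathbf y\|\mathbf x)}{P(\mathbf y)}+t\Big\}\le e^{-t}.$$

*Proof.* Fix $S$ and $\mathbf y$. The messages that extend the decoded string have measure $e^{-nR}$. Each such message that satisfies the inequality produces $\mathbf y$ with probability at most $P(\mathbf y)e^{nR-t}$. Multiply, sum over $\mathbf y$, and average over $S$. ∎

### B. Proof of Theorem 1

If $G\le I(Q,\cdot)$, send every letter once and then run the scheme of [1].

For the converse, fix an alphabet $\mathcal Y_0\supseteq\{0,1\}$ and systems that attain $G$ on $\mathcal Y=\mathcal Y_0\cup\{?,\star\}$. Take $n$ even.

*Test channels.* Let $V$ be a stochastic matrix with outputs in $\mathcal Y\setminus\{\star\}$. Its test channel outputs $\star$ throughout the first half of the block and is the memoryless channel $V$ in the second half. We realize it by giving each letter $x$ an independent tape of i.i.d. symbols drawn from $V(\cdot|x)$. One symbol is read at each use of $x$ in the second half.

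Let $N_x,N'_x$ count the uses of $x$ in the two halves, and let $Q_n,Q'_n$ be the two input types. The law of $(N_x)_x$ does not depend on $V$.

Apply Lemma 2 with $t=\sqrt n$. Take $P$ to be constant $\star$ on the first half and, on the second half, the uniform mixture of the i.i.d. laws indexed by output types. The lemma bounds $R$ by half the empirical mutual information of the second half, plus $o(1)$. By the law of large numbers for the tapes, the joint type of that half is $Q'_n(x)V(y|x)+o(1)$. Thus, with probability tending to one,
$$G(\hat W)\le\tfrac12I(Q'_n,V)+o(1). \tag{8}$$

*Every letter is used often.* Let $V$ output a fair bit regardless of the input. By (8), property 1 and compactness, the differences between the rows of $\hat W$ tend to zero in probability. The output type is an average of the rows, so every row tends to $(\frac12,\frac14,\frac14)$ on $(\star,0,1)$.

Fix $K$, and suppose that $N_x\le K$ and the tape of $x$ begins with $2K$ zeros. If $N'_x\le2K$, the row of $x$ gives no mass to $1$. Otherwise it gives mass less than $1/3$ to $\star$. This event therefore has vanishing probability. Its probability equals $4^{-K}\Pr(N_x\le K)$, so $N_x\to\infty$ in probability.

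That conclusion concerns only the first half, so it holds for every $V$. The strong law for the tapes now gives, in probability,
$$\hat W-[V]_{\beta_n}\to0,\qquad \beta_{n,x}=\frac{N'_x}{N_x+N'_x}. \tag{9}$$

*A limiting prior.* By compactness there is a $Q$ such that $\limsup_n\Pr(Q_n\in O)>0$ for every neighborhood $O$ of $Q$. It does not depend on $V$. For each $V$ we can choose a sequence of realizations along which (8) and (9) hold and $Q_n\to Q$. A convergent subsequence yields $Q'$ and $\beta$ with
$$G([V]_\beta)\le\tfrac12I(Q',V),\qquad \beta_x\big(Q(x)+Q'(x)\big)=Q'(x). \tag{10}$$

*The prior cannot change on a weak channel.* Let $W$ have outputs in $\mathcal Y_0$. Take $V=[W]_\alpha$ with new symbol $?$, and let $Q'_\alpha,\beta_\alpha$ satisfy (10). Then
$$G\big([[W]_\alpha]_{\beta_\alpha}\big)\le\tfrac\alpha2I(Q'_\alpha,W). \tag{11}$$
Let $\alpha\to0$ along a sequence for which $(Q'_\alpha,\beta_\alpha)\to(Q',\beta)$. The limiting matrix in (11) outputs $?$ with probability $\beta_x$ and $\star$ otherwise, and has $G\le0$. By property 1, $\beta_x$ is constant. Summing the equality in (10) over $x$ gives $\beta_x=\frac12$, and hence $Q'=Q$.

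*Conclusion.* Process the output of $[[W]_\alpha]_{\beta_\alpha}$ by turning $\star$ into $?$ with probability $1-\alpha$. The result is $[[W]_{\beta_\alpha}]_\alpha$, now with $\star$ as the inner new symbol. Properties 2 and 3 and (11) give
$$G([W]_{\beta_\alpha})\le\tfrac12I(Q'_\alpha,W).$$
In the limit, using property 3 again,
$$\tfrac12G(W)\le G([W]_{1/2})\le\tfrac12I(Q,W).$$
So for each size of $\mathcal Y_0$, the priors that dominate $G$ on that alphabet form a nonempty compact set. These sets are nested, since by property 2 unused output letters do not affect $G$. Any prior in their intersection proves the theorem. ∎

### C. Proof of Theorem 2(a)

Fix $J\ge30$ and $\epsilon=J^{-2}$. Divide the block into stages $j=0,\dots,J-1$ of lengths $\tau_jn$, as in (2), rounded to integers. We take $k$ large given $J$, and $n$ large given $k$ and $J$. Terms written $O_J(1)$ are bounded in terms of $J$ alone.

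A letter has *quality* $\phi$ if its number of passes so far is at least $\phi$ times its number of uses. The channel begins stage $j$ with a set $A_j$ of letters of quality $\phi_j$, where $\phi_j\le\mu_j:=\min(1,1/\lambda_j)$. Define the potential
$$v_j=\phi_je^{-\phi_j\lambda_j}\ln|A_j|.$$
Initially no letter has been used, so we may take $A_0=\mathcal X$ and $\phi_0=1/e$. By (7), if every letter is eventually sent,
$$v_0=e^{-2}L,\qquad C(\hat W)\ge\phi_J\ln|A_J|=v_J. \tag{12}$$
We show that, up to small errors, the rate is at most the increase in the potential.

*The channel in stage $j$.* Let $m$ be the length of the stage. Let $B$ consist of the $\lfloor\epsilon^2\tau_j|A_j|/3\rfloor$ least used letters of $A_j$, and put
$$c_0=\lceil\epsilon m/|B|\rceil,\qquad c_1=\lceil2m/|B|\rceil,\qquad M=\big\lceil e^{v_j/f(\lambda_j)}\big\rceil\le k .$$
Each letter of $B$ has so far been used at most $2n/|A_j|\le\epsilon c_0$ times.

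Let $u_x$ and $q_x$ count the uses and passes of $x$ within the stage. A letter of $B$ is *young* while $q_x<c_0$, *ripe* while $c_0\le q_x<c_1$, and *spent* once $q_x=c_1$. The rules are:

1. Letters outside $B$ and spent letters are erased.
2. Any other letter passes exactly when this is needed to keep $q_x=\lceil\mu_ju_x\rceil$.
3. If $M$ letters are ever ripe simultaneously, the stage is *triggered*. From then on these $M$ letters follow rule 2 with no limit on $q_x$, and all other letters are erased.

Let $\pi m$ be the number of passes in the stage. By rule 2, $\pi m\le\mu_jm+k$.

*The next set.* If the stage is triggered, put $\psi=\mu_j$ and let $A_{j+1}$ be the $M$ selected letters. Each has $u_x\ge c_0$, so its quality, counting earlier stages, is at least $\psi/(1+\epsilon)$.

If it is not triggered, put $\psi=\max(\phi_j,\min(\pi,\mu_j))$. We claim that at least $\epsilon|B|/3$ letters have quality $\psi-3\epsilon$, and we take them as $A_{j+1}$.

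- Suppose $\pi\le\phi_j$. At most $m/c_1\le|B|/2$ letters are spent. The other letters of $B$ keep quality $\phi_j=\psi$, because $\mu_j\ge\phi_j$.
- Suppose $\pi>\phi_j$. Letters that end the stage young account for at most $\epsilon m$ passes. Letters with $q_x<(\pi-2\epsilon)u_x$ account for at most $(\pi-2\epsilon)m$. The remaining letters account for at least $\epsilon m$ passes, and each has at most $c_1\le3m/|B|$. So there are at least $\epsilon|B|/3$ of them. Each has quality $(\pi-2\epsilon)/(1+\epsilon)\ge\psi-3\epsilon$.

In all cases set $\phi_{j+1}=\psi-3\epsilon$. Then $\phi_{j+1}\le\mu_{j+1}$, and every $\phi_j$ is at least $1/e-3/J>2\epsilon$. The stage contains at most $\psi m+k$ passes.

*Growth of the potential.* In all cases
$$\psi e^{-\psi\lambda_j}\ln|A_{j+1}|\ge v_j-O_J(1).$$
For a triggered stage the left side equals $f(\lambda_j)\ln M\ge v_j$. Otherwise the bound follows from $\phi_j\le\psi\le\mu_j$ and $\ln|A_{j+1}|\ge\ln|A_j|-O_J(1)$.

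Replacing $\lambda_j$ by $\lambda_{j+1}$ multiplies the left side by $e^{\psi h}$. Replacing $\psi$ by $\psi-3\epsilon$ then lowers it by at most $3\epsilon L$. Therefore
$$v_{j+1}\ge v_j+\psi hv_j-3\epsilon L-O_J(1). \tag{13}$$
By induction, $\ln|A_j|\ge v_j\ge(e^{-2}-3/J)L-O_J(1)$. For large $k$, all the sets $B$ are thus nonempty, and rounding their sizes loses at most a factor of two. This justifies the $O_J(1)$ terms above.

*Description of the output.* We define $P$ by a sequential code. At the start of a stage it specifies $|B|$ and $M$, using $2L$ nats. For each output it uses $\ln3$ nats to indicate an erasure, a pass of a young letter, or another pass.

A young letter is named with $L$ nats, and this happens at most $|B|c_0\le\epsilon m+k$ times. Any other passing letter belongs to a list of at most $M$ letters, namely the ripe ones or those selected by the trigger. The list is determined by the parameters and the earlier outputs, because it depends only on passes. Such a letter is named with $\ln M$ nats.

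Since $\ln M\le v_j/f(\lambda_j)+\ln2$ and $\tau_j\le he^hf(\lambda_j)$, the stage contributes at most
$$e^h\psi hv_j+\tau_j(\epsilon L+\ln6)+o(1)$$
to $-\frac1n\ln P(\mathbf y)$. Summing with (13), for every input sequence,
$$-\tfrac1n\ln P(\mathbf y)\le e^h(v_J-v_0+3L/J)+\epsilon L+O_J(1).$$

The channel is deterministic and does not depend on the system. Apply Lemma 2 with $t=n$, and use (12) and $v_J\le L$. Outside an event of probability at most $e^{-n}$, every correct transmission that uses all letters satisfies
$$C(\hat W)-R\ge e^{-2}L-O(L/J)-O_J(1).$$
For $J$ large and then $k$ large, the right side exceeds $(e^{-2}-\xi)L$. ∎

### D. Proof of Theorem 2(b)

We compare both $R$ and $C(\hat W)$ with the final budget $b_J(1)$ of the scheme in Section V-C.

*The rate.* After the opening phase every letter has usage $\eta/k$. A later phase adds at most $h\le\eta^2/k$, so it lowers any ratio by at most $\eta$. Put $\underline\theta_i=\min_{i\le l<J}\theta_l$.

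Consider the end of phase $j$, and a letter last used in phase $l\le j$. Its ratio is at least $\theta_l-\eta$, which is at least $\underline\theta_i-\eta$ for every phase $i$ in which it was used. Summing over letters, the total time occupied by passes so far is at least
$$\sum_{i\le j}\tau_i(\underline\theta_i-\eta).$$
By Lemma 1 and (7), each pass in phase $i$ contributes at least $\ln r_i$ nats, and each pass in the opening phase at least $\ln r_0$. These weights are nonincreasing. Summation by parts gives
$$(1+\eta)R\ge\sum_i\tau_i(\underline\theta_i-\eta)\ln r_i .$$
Since $\eta L\le1$, comparison with (3) yields
$$R\ge b_J(1)-e^{-2}L-O(1). \tag{14}$$

*The final ratios.* We claim that for every rank $r$, with $\phi=\rho_J(r)$,
$$b_J(1)\ge e^{-h}\phi\ln r. \tag{15}$$
We may assume $\phi>0$. Call a letter *high* when its ratio is at least $\phi$. We first show that
$$r_j<r\quad\Longrightarrow\quad\rho_j(r)\ge\phi. \tag{16}$$
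The letters that are high before phase $j$ and the letters used in that phase form nested sets. If both sets have fewer than $r$ members, then fewer than $r$ letters are high after the phase. Since $r_j$ is nonincreasing, this would persist to the end, contradicting the definition of $\phi$. This proves (16).

Let $\ell$ be the last phase with $\theta_\ell<\phi$, or $\ell=0$ if there is none. By (16) and $r_0=k$, we have $r_\ell\ge r$. Put $a=e^{-h}\ln r$ and $z_j=b_j(\phi)$. From (3) and (4),
$$z_{\ell+1}\ge b_\ell(\theta_\ell)\ge f(\lambda_\ell)\ln r\ge af(\lambda_{\ell+1}). \tag{17}$$
For $\ell<j<J$ we have $\theta_j\ge\phi$, so
$$z_{j+1}=z_j+\phi\tau_j\ln(2r_j). \tag{18}$$
For the same $j$,
$$\ln(2r_j)\ge\min\Big(a,\ \min_{\ell<i\le j}\frac{z_i}{f(\lambda_i)}\Big). \tag{19}$$
This is clear if $r_j\ge r$. Otherwise let $i\in(\ell,j]$ be the last phase at which the number of letters decreased, so that $r_i=r_j$. The candidate $r_i+1\le r$ violated (4), and $\rho_i(r_i+1)\ge\phi$ by (16). Hence $f(\lambda_i)\ln(r_i+1)>z_i$, which gives (19).

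We now prove by induction that $z_j\ge af_\phi(\lambda_j)$ for $\ell<j\le J$. The first case follows from (17). By (1), the quotient $f_\phi/f$ is at most one and is nondecreasing in $\lambda$. If the bound holds up to $j$, then (19) gives
$$\ln(2r_j)\ge a\,\frac{f_\phi(\lambda)}{f(\lambda)}\qquad\text{for all }\lambda\le\lambda_j .$$
Using (18), (2) and $-f_\phi'\le\phi f_\phi$,
$$z_{j+1}-z_j\ge a\int_{\lambda_{j+1}}^{\lambda_j}\phi f_\phi\ge a\big(f_\phi(\lambda_{j+1})-f_\phi(\lambda_j)\big).$$
This completes the induction. Thus $b_J(1)\ge z_J\ge a\phi$, which is (15).

*The capacity.* Let $H=\sum_{r\le k}1/r\le1+L$. In (6), give probability $1/2$ to the erasure and $1/(2rH)$ to the letter of final rank $r$. By (15),
$$C(\hat W)\le\max_r\rho_J(r)\ln r+\ln(2H)\le b_J(1)+hL+\ln(2H).$$
Since $hL\le1$, combining this with (14) proves the result. ∎

### E. Proof of Theorem 3

Consider the scheme of Section V-D. Let $t_j\le\eta$ be the length of phase $j$ while letters remain active, and let $u(x)$ be the usage of $x$ so far. The mutual information of a phase is the average of $d_j(x)$ over the active letters. Hence, after phase $j$,
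$$R_j=\sum_xu(x)s(x).$$

One phase lowers $s(x)$ by at most $\eta L=1$. Suppose that $x$ took part in phase $i\ge1$ and that its latest phase is $l\ge i$. It survived the test (5) before phase $l$, so
$$s(x)\ge R_{l-1}+\gamma\ge R_{i-1}+\gamma.$$
Summing over all uses gives $R_j\ge\sum_{i=1}^jt_i(R_{i-1}+\gamma)$. By induction,
$$R_j+\gamma\ge\gamma\prod_{i=1}^j(1+t_i).$$

If time expires while letters are active, then $\sum_{i\ge1}t_i=1-\eta$. Since $\ln(1+t_i)\ge(1-\eta/2)t_i$ and $L\ge4$,
$$R+\gamma\ge\gamma e(1-3\eta/2)=(L+e)\Big(1-\frac3{2L}\Big)\ge L .$$
In this case every letter ends with $s(x)\le L\le R+\gamma$. Otherwise every letter was removed under (5), and the final phase can only lower $s$. In both cases $s(x)\le R+\gamma+1$ for all $x$.

The usage of an active letter starts at $\eta/k$ and grows by the factor $1+\eta$ in each complete phase. So the number of phases is $N=O(L^2)$. Let $P=\frac1N\sum_jP_j$. Then $D(V_j(\cdot|x)\|P)\le d_j(x)+\ln N$. Each row of $\hat W$ is the usage-weighted average of the corresponding rows of the $V_j$. Convexity and (6) give
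$$C(\hat W)\le\max_xs(x)+\ln N\le R+L/e+2\ln L+O(1).\qquad∎$$

## VII. Examples

### A. A fraction of the empirical capacity

If $cC\le I(Q,\cdot)$, the same holds for every permutation of $Q$, and by concavity for the uniform prior $U$. By Theorem 1, the largest fraction of $C(\hat W)$ attainable for all output alphabets is therefore
$$\inf_{W:\,C(W)>0}\frac{I(U,W)}{C(W)},$$
and the scheme of [1] attains it. For $k=2$ this infimum is $(e\ln2)/2\approx0.942$ [7], [8]. It is at most $2/k$ in general, as shown by a channel in which two letters send a noiseless bit and the rest produce a fair bit.

### B. The better of two priors

Let $k=2$, $Q_1=(1/e,1-1/e)$ and $Q_2=(1-1/e,1/e)$. Each $I(Q_i,\hat W)$ is attainable, but their maximum is not attainable for all output alphabets.

To see this, take the Z-channel in which one letter, of probability $q$, produces a special output with probability $\alpha$. Its mutual information is $\alpha q\ln(1/q)+O(\alpha^2)$, and $q\ln(1/q)$ is maximized only at $q=1/e$. A prior dominating both $Q_1$ and $Q_2$ would have to give probability $1/e$ to both letters.

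### C. Where adaptation helps

Given a fixed $Q$, let $W$ pass the $\lceil k/L\rceil$ least likely letters and erase the others. Then $C(W)\ge L-\ln L$, while $I(Q,W)\le H(Y)=O(1)$. The gap of the scheme of [1] is thus $(1-o(1))L$ for every prior, even over erasing channels.

For large $k$, the attainable function $\max(C-g,0)$ given by Theorem 3 is therefore dominated by no $I(Q,\cdot)$. It is continuous and obeys data processing, so these two properties alone do not suffice for Theorem 1.

## VIII. Further study

- The constant in the optimal gap for general channels lies in $[e^{-2},e^{-1}]$. Such channels can also reveal the time of transmission, which erasing channels cannot do directly.
- The converse of Theorem 1 uses two spare output letters and does not cover binary outputs.
- For real vector channels, the corresponding question is whether adapting the input covariance can approach the water-filling capacity of the empirical channel.
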